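# Control by Adding Players to Weighted Voting Games Passes from Subexponential Time to NP-Hardness Along an Explicit Trade-Off Between Weights and Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted voting games model bodies whose members cast unequal numbers of votes. Kaczmarek and Rothe showed that it is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether adding players can change or maintain a given player's power. Their games have exponentially large weights, and power changes by exponentially small amounts. We determine how far these two features can be removed. Suppose there are $n$ players in total, weights have $b$ bits, and yes- and no-instances are separated by a margin of $2^{-L}$, where $b\ge\log n$ and $\log n\le L\le n$ are efficiently computable functions of $n$. Let $b'=\min\{b,L\}$ and $\Lambda=b'\log(2L/b')$. For the probabilistic Penrose–Banzhaf index, all five control problems are NP-hard if $\Lambda=\Omega(\log^2n)$. They are also solvable in time $2^{2^{O(\sqrt\Lambda)}}$ times a polynomial, which is subexponential if $\Lambda=o(\log^2n)$. Thus, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, hardness begins at margin $n^{-\Theta(\log n)}$ for arbitrary weights and at margin $2^{-n^{\Theta(1)}}$ for polynomial weights. For the Shapley–Shubik index, under the same assumption, it begins at margin $n^{-\Theta(1)}$ in both cases.

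## 1 Introduction

Weighted voting games (WVGs) describe decisions in councils, parliaments, and shareholder meetings; see Chalkiadakis *et al.* [4] for background. A player's influence in such a game is measured by a power index. We consider the *probabilistic Penrose–Banzhaf index* of Dubey and Shapley [8] and the index of Shapley and Shubik [18].

A player's power can be tampered with by merging or splitting players [1], by moving the quota [20], or by changing who takes part. Rey and Rothe [17] introduced control by adding players, with the goal of increasing, nondecreasing, decreasing, nonincreasing, or maintaining a player's power, and proved PP-hardness. Kaczmarek and Rothe [11] proved $\mathrm{NP}^{\mathrm{PP}}$-completeness for all five goals and both indices. They later extended their method to deleting players [12].

These reductions rely on huge weights and tiny changes of power. Both features matter even for evaluating a single game, since the indices can be computed in pseudopolynomial time [14] and estimated by sampling [2]. Neither method, however, tells us which of exponentially many sets of players to add. So does control remain hard when the weights are moderate and the change of power is noticeable?

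We answer this question in terms of the bit length $b\ge\log n$ of the weights and the *margin* $2^{-L}$ that separates yes- from no-instances, where $\log n\le L\le n$. For the Penrose–Banzhaf index, the answer is governed by
$$\Lambda=b'\log(2L/b'),\qquad b'=\min\{b,L\}. \tag{1}$$
Control is NP-hard if $\Lambda=\Omega(\log^2n)$ (Theorem 3) and takes subexponential time if $\Lambda=o(\log^2n)$ (Theorem 6). The Shapley–Shubik index becomes hard at much larger margins (Theorem 4). The table lists some cases. Here $c\in(0,1]$ is any constant, and running times omit a polynomial factor in the input length.

| Index | Weights | NP-hard for margin | Time $2^{n^{o(1)}}$ for margin |
|---|---|---|---|
| Penrose–Banzhaf | arbitrary | $n^{-c\log n}$ | $n^{-o(\log n)}$ |
| Penrose–Banzhaf | $\log^{3/2}n$ bits | $2^{-2^{c\sqrt{\log n}}}$ | $2^{-2^{o(\sqrt{\log n})}}$ |
| Penrose–Banzhaf | polynomial | $2^{-n^c}$ | $2^{-n^{o(1)}}$ |
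| Shapley–Shubik | arbitrary or polynomial | $n^{-c}$ | $n^{-o(1)}$ |

The reductions of Kaczmarek and Rothe [11] lose a constant factor in the Penrose–Banzhaf index for every clause. At margin $n^{-c\log n}$, we can afford only $O(\log^2n)$ such losses. We therefore verify a solution through the *distribution* of the weight of a random coalition.

The closest algorithmic result we know is due to De [6]. His scheme for stochastic knapsack covers weighted fair coins and takes time $n^{\tilde O(1/\varepsilon^2)}$ for error $\varepsilon$. For weighted fair coins under a cardinality constraint, we obtain the exponent $2^{O(\sqrt{\log(1/\varepsilon)})}$. We use moment matching, as in Daskalakis and Papadimitriou [5], in the Fourier form of Diakonikolas *et al.* [7]. We also use two ideas from inverse Littlewood–Offord theory: the dissociated sets of Tao and Vu [19] and a counting argument in the style of Nguyen and Vu [15].

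Section 2 gives the definitions, and Section 3 prepares the tools for our main reduction. Sections 4 and 5 present the lower and the upper bounds. Two lemmas are proven in the technical appendix.

## 2 Preliminaries

We write $\log$ for the binary logarithm.

**Definition 1.** A *weighted voting game* $\mathcal G$ has a player set $N$, nonnegative integer weights $w_i$, and a positive integer quota $q$. Let $w_S=\sum_{i\in S}w_i$. Player $p$ is *pivotal* for $S\subseteq N\setminus\{p\}$ if $q-w_p\le w_S<q$.

For a set $A$ of players, let $X_A^y$ be the weight of a random subset that contains each member of $A$ independently with probability $y$. We use Owen's [16] form of the two indices.

**Definition 2.** Let $\mathrm{piv}(y)=\Pr[q-w_p\le X^y_{N\setminus\{p\}}<q]$. The *probabilistic Penrose–Banzhaf index* and the *Shapley–Shubik index* of $p$ are
$$\beta(\mathcal G,p)=\mathrm{piv}(1/2)\qquad\text{and}\qquad\varphi(\mathcal G,p)=\int_0^1\mathrm{piv}(y)\,dy.$$

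Players of weight zero affect neither index. For $\mathrm{PI}\in\{\beta,\varphi\}$, Rey and Rothe [17] defined the following problem.

> **Control-by-Adding-Players-to-Increase-PI**
>
> **Given:** A WVG $\mathcal G$ with player set $N$, a set $M$ of further weighted players, $p\in N$, and an integer $k$ with $1\le k\le|M|$.
>
> **Question:** Is there a set $M'\subseteq M$ with $1\le|M'|\le k$ for which $\mathrm{ch}(M')=\mathrm{PI}(\mathcal G_{\cup M'},p)-\mathrm{PI}(\mathcal G,p)$ is positive?

Here $\mathcal G_{\cup M'}$ has player set $N\cup M'$ and the same quota as $\mathcal G$. The other four goals ask for $\mathrm{ch}(M')\ge0$, $<0$, $\le0$, and $=0$. We call $M'\subseteq M$ *admissible* if $1\le|M'|\le k$, and we put $n=|N|+|M|$.

**Definition 3.** With $M'$ ranging over the admissible sets, an instance has *margin* $\varepsilon$ if

- $|\max\mathrm{ch}(M')|\ge\varepsilon$, when the goal is to increase or nondecrease;
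- $|\min\mathrm{ch}(M')|\ge\varepsilon$, when the goal is to decrease or nonincrease;
- $\min|\mathrm{ch}(M')|$ is zero or at least $\varepsilon$, when the goal is to maintain.

It has *$b$-bit weights* if all weights and the quota are at most $2^b$.

The margin is a promise: algorithms may rely on it, and reductions must guarantee it. All our reductions are polynomial-time many-one reductions. The parameters $b=b(n)$ and $L=L(n)$ are integer functions computable in time polynomial in $n$, and $b=\infty$ stands for arbitrary weights. Finally, $\mathrm{SUBEXP}=\bigcap_{c>0}\mathrm{DTIME}(2^{n^c})$. The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ follows from the exponential time hypothesis.

## 3 Transforming Random Networks to Weight Vectors

Fix integers $\rho\ge\lambda\ge1$ and let $Q=2^\lambda$. Our main reduction starts from an instance of size about $2^\rho$, and $\lambda$ selects the point on the trade-off. We call a quantity *small* if it is at most $Q^{O(1)}$. Hidden constants depend on neither $\rho$ nor $\lambda$.

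**Definition 4.** Let $V$ be a finite set, and let $P=2^{O(\rho)}$ be a power of $Q$. A *counter* maps $S\subseteq V$ to $\sum_{i\in S}c_i$, where the $c_i$ are nonnegative integers of total less than $P$. A *network* is a sequence of nodes, each with a small number of possible values.

- The *input nodes* hold the base-$Q$ digits of some counters.
- Every other node $v$ has $O(1)$ earlier nodes as parents. Using fresh randomness, it draws its value from a distribution determined by their values. The probabilities are given in a table, with a common denominator $Z_v$ that has a small number of bits.
- The last node outputs $-1$, $0$, or $1$. The expected output is the *mean* of the network.

**Lemma 1.** *Let $V$ be the disjoint union of $M$ and $R$, and let a network with $g$ nodes be given. For $M'\subseteq M$, let $v(M')$ be its mean when $S$ is a uniformly random subset of $M'\cup R$. In time polynomial in $g$, $Q$, and $|V|$, we can construct a WVG $\mathcal G$ and weights for $M$ such that:*

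1. *the players of $\mathcal G$ are $p$, those in $R$, and $s\le gQ^{O(1)}$ others;*
2. *all weights and the quota have $O(g\lambda)$ bits;*
3. *$\beta(\mathcal G_{\cup M'},p)=\zeta\,(1+v(M'))$ for all $M'\subseteq M$, with a fixed $\zeta\ge2^{-s}$.*

*Proof.* Append a node that accepts with probability $(1+\text{output})/2$. We describe the accepting runs by linear equations in $0/1$ variables. Encode node values as small nonnegative integers, and describe $S$ by variables $x_i$, $i\in V$.

An input node gets one variable per digit value and an equation saying that exactly one of them is $1$. Its value is then a linear expression. One equation per counter says that the counter equals the number represented by its digits.

Consider any other node $v$, and let $Z_v\le2^e$ with $e\ge1$ small. A row of its table specifies the parents' values and its own value. We have $2^e\le\binom{2e}e$, and consecutive binomial coefficients have ratio at most $2e$. Hence the numerator of each row can be written greedily as
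$$\sum_{j=0}^ec_j\binom{2e}j\qquad\text{with integers }0\le c_j\le2e.$$
For every row and every $j$, introduce $c_j$ *selector* variables. Also introduce $2e$ *free* variables for $v$. Add $O(1)$ equations saying that

- exactly one selector is $1$;
- the parent values in its row are the actual values of the parents;
- the number of free variables equal to $1$ is its index $j$.

The value of $v$ is a linear expression in the selectors. The number of ways to realize a row is its numerator. One last equation requires acceptance. Thus, for fixed $S$, the system has exactly $Z\Pr[\text{accept}\mid S]$ solutions, where $Z=\prod_vZ_v\ge2$.

Write the equations as $d_1=0,d_2=0,\dots$, so that the $x_i$ have nonnegative coefficients. Choose integers $B_j$ with $|d_j|<B_j$ for all assignments. The system is then equivalent to the single equation $\sum_jd_j\prod_{i<j}B_i=0$. We can take $B_j\le PQ^{O(1)}$ for a counter equation and $B_j$ small otherwise. Each counter has $\log_QP$ input nodes, so $\prod_jB_j=2^{O(g\lambda)}$.

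Replace each variable that has a negative coefficient by its complement. This does not affect the $x_i$. Take the resulting coefficients as weights, and call the right-hand side $q-1$. (If it is negative, there are no solutions, and we replace it by one plus the sum of the coefficients.) Player $p$ gets weight $1$, so it is pivotal exactly for the solutions. If $s$ is the number of variables other than the $x_i$, then
$$\beta(\mathcal G_{\cup M'},p)=2^{-s}Z\,\frac{1+v(M')}2.\qquad\square$$

We build networks from three operations.

**Arithmetic.** Numbers with $O(\rho)$ bits can be added, subtracted, or multiplied by a digit with $O(\rho/\lambda)$ nodes. They can be multiplied with $O(\rho^2/\lambda^2)$ nodes.

**Thinning.** Suppose a node holds a small number $a$ of *tokens*, and the digits of some $u<P$ are available. With $O(\rho/\lambda)$ nodes, we can let each token survive independently with probability $u/P$ and count the survivors. To this end, compare $a$ independent uniform numbers in $\{0,\dots,P-1\}$ with $u$, starting at the leading digit. Each node records only how many of them are already smaller than $u$ and how many are still tied. The denominators are powers of $Q$ with small exponent.

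**Linear combinations.** Suppose up to eight networks have means $v_i$, and $c_i\in[-1,1]$ are dyadic numbers with at most $\rho^2Q^{O(1)}$ bits. With $O(\rho^2/\lambda^2)$ further nodes, we obtain the mean $\frac18\sum_ic_iv_i$. Choose $i\in\{1,\dots,8\}$ uniformly, treating missing terms as zero. With probability $|c_i|$, return the $i$th output times the sign of $c_i$, and otherwise return $0$. The required coin compares a random number with $|c_i|$ in $\lceil\rho^2/\lambda^2\rceil$ blocks, each with a small number of bits.

The next lemma is the core of the reduction. Its network sees only the sum of a random sublist of a list of $m$ points. Nevertheless, its mean is minimal exactly if no point is repeated.

**Lemma 2.** *For sufficiently large $\rho$ and $1\le\lambda\le\rho$, we can compute in time $2^{O(\rho)}$*

- *a set $\Omega\subseteq\{0,\dots,Q-1\}^r$ of $m$ points, with $r=O(\rho/\lambda)$ and $2^\rho\le m\le2^{3\rho}$,*
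- *a network with $O(\rho^2/\lambda^2)$ nodes, where $P$ is the least power of $Q$ with $P\ge m^4$, and*
- *a power of two $\delta$ with $1\ge\delta\ge2^{-\rho^2Q^{O(1)}}$, and integer multiples $v_0,v^*$ of $\delta$*

*with the following property. For a list $\mathbf a=(a_1,\dots,a_j)$ of $j\le m$ points of $\Omega$, let $v(\mathbf a)$ be the mean of the network on the inputs*
$$J=\sum_{i=1}^j\xi_i,\qquad Y=\sum_{i=1}^j\xi_ia_i,\qquad Y'=\sum_{a\in\Omega}\xi'_aa,$$
*where all $\xi_i,\xi'_a$ are independent fair bits. Then $v(\mathbf a)=v_0$ for the empty list, $v(\mathbf a)=v^*$ if $\mathbf a$ enumerates $\Omega$, and $v(\mathbf a)\ge v^*+\delta$ for every other list of length $m$.*

The proof is in the technical appendix.

## 4 NP-Hardness of Control by Adding Players with a Margin

**Theorem 3.** *Suppose that $b\ge\log n$, $\log n\le L\le n$, and $\Lambda\ge c\log^2n$ for some constant $c>0$ and all large $n$. Then all five control problems for $\beta$ are NP-hard for $b$-bit weights and margin $2^{-L}$.*

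*Proof.* We reduce from 3-Dimensional Matching [13]. Let each of the three parts have at most $2^\rho$ elements, where $\rho$ is sufficiently large and logarithmic in the instance size. We first describe the construction for an arbitrary $\lambda\in\{1,\dots,\rho\}$.

Apply Lemma 2. By adding disjoint triples on new elements, enlarge each part to $m$ elements, and identify it with $\Omega$. Let $M$ be the set of triples and $k=m$. We may assume $m\le|M|\le m^3$. Let $R$ contain one player for each point of $\Omega$.

For $S\subseteq M\cup R$, we use the following counters:

- $J=|S\cap M|$;
- for $\pi\in\{1,2,3\}$, the coordinates of the sum $Y_\pi$ of the $\pi$th components of the triples in $S\cap M$;
- the coordinates of the sum $Y'$ of the points in $S\cap R$.

All are less than $P$, since $Q\le m$. Let $v_\pi(M')$ be the mean of the network of Lemma 2 on $J,Y_\pi,Y'$. For $j=|M'|$ and $\tau\in\{0,\delta/2\}$, put
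$$\Phi(M')=m\sum_{\pi=1}^3\bigl(v_\pi(M')-v_0\bigr)+\bigl(3(v_0-v^*)-\tau\bigr)j+16mj(m-j).$$

Thinning one token once or twice by $J/P$ gives networks with means $j/(2P)$ and $(j^2+j)/(4P^2)$. So $\Phi$ is a linear combination of these two means, the three $v_\pi$, and the constant $1$. Its coefficients are multiples of $\delta/2$ of absolute value $2^{O(\rho)}$. Hence, for either sign, $\pm2^{-O(\rho)}\Phi$ is the mean of a network with $O(\rho^2/\lambda^2)$ nodes.

Apply Lemma 1. As $\Phi(\emptyset)=0$, we obtain $\mathrm{ch}(M')=\pm\zeta'\Phi(M')$ for a fixed $\zeta'>0$. For an absolute constant $C$, the instance has
$$\text{at most }2^{C\rho}\text{ players},\qquad(C\rho^2/\lambda)\text{-bit weights},\qquad\zeta'\delta\ge2^{-\rho^22^{C\lambda}}. \tag{2}$$
It is constructed in time $2^{O(\rho)}$. We claim that a perfect matching exists if and only if $\Phi(M')\le0$ for some admissible $M'$.

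*Only if:* If $M'$ is a perfect matching, then $j=m$ and every $v_\pi(M')$ equals $v^*$. Thus $\Phi(M')=-m\tau$.

*If:* Let $M'$ be admissible and not a perfect matching. If $j<m$, then $\Phi(M')\ge-6m-7m+16m\ge\delta$. If $j=m$, then every $v_\pi(M')$ is at least $v^*$, and one of them is at least $v^*+\delta$. Thus $\Phi(M')\ge m(\delta-\tau)\ge\delta$.

For the goal of maintaining, take $\tau=0$. For decreasing and nonincreasing, take $\tau=\delta/2$ and the positive sign. For increasing and nondecreasing, take $\tau=\delta/2$ and the negative sign. Each of these reductions is correct and has margin $\zeta'\delta$.

It remains to choose $\lambda$. Fix an integer $a\ge\max\{C,2C/c\}$ with $ca^2\ge2^{C+2}$. We pad the instance with players of weight zero to $n=2^{a\rho}$ players. For this $n$, let
$$x=\log(2L/b')\in[1,2a\rho]\qquad\text{and}\qquad\lambda=\lceil x/(2a)\rceil\in\{1,\dots,\rho\}.$$
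By assumption, $b'x\ge ca^2\rho^2$. Therefore,
$$\frac{C\rho^2}\lambda\le\frac{2aC\rho^2}x\le b'\le b.$$
Using $x2^{-x/2}\le2$, we also get
$$\rho^22^{C\lambda}\le\rho^22^{C+x/2}\le\frac{ca^2\rho^2}x\,2^{x-1}\le b'2^{x-1}=L.$$
By (2), the instance has $b$-bit weights and margin $2^{-L}$. $\square$

For the Shapley–Shubik index, coalitions of constant size already contribute an inverse polynomial amount, which allows a direct reduction. Like Kaczmarek and Rothe [11], we use heavy players, any two of which reach the quota.

**Theorem 4.** *For every constant $c>0$, all five control problems for $\varphi$ are NP-hard for margin $n^{-c}$, even if all weights and the quota are at most $n$.*

*Proof.* We reduce from Clique [13]. Let the vertex set be $M=\{1,\dots,\nu\}$ and the clique size be $k$, where $2\le k\le\nu$. With $\Gamma=3\nu^2$, give vertex $i$ the weight $\Gamma^2+\Gamma i+i^2$. A set of one or two vertices shares its weight with no other subset of $M$, because that weight determines its size, its sum, and its sum of squares.

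Let $U=w_M+1$ and $q=8U$. The game contains $p$ with weight $U$, a player $z$ with weight $2U$, and a number of *probes*. A probe has a target $T\in\{1,\dots,U-1\}$, a type $t\in\{0,1\}$, and a sign. It consists of two heavy players with weights $q-U-2tU-x$, where
$$x\in\{T,\ T-U+1\}\text{ for sign }+,\qquad x\in\{T+1,\ T-U\}\text{ for sign }-.$$

Heavy players weigh at least $4U$, whereas $M\cup\{z\}$ weighs less than $3U$. So every coalition for which $p$ is pivotal contains exactly one heavy player. Consider a coalition with one heavy player and vertex set $S$. Since $1-U\le x\le U$, player $p$ is pivotal for it exactly if it contains $t$ copies of $z$ and $x\le w_S\le x+U-1$.

A positive probe thus tests $w_S\ge T$ and $w_S\le T$, and a negative probe tests $w_S>T$ and $w_S<T$. For each $S\subseteq M'$, a probe yields $1\pm[w_S=T]$ coalitions of size $|S|+1+t$ for which $p$ is pivotal.

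In a game with $h$ players, a coalition of size $s$ contributes $\omega(s,h)=\int_0^1y^s(1-y)^{h-1-s}dy$ to $\varphi$. With $j=|M'|$, the binomial theorem gives
$$\sum_{S\subseteq M'}\omega(|S|+1+t,\,|N|+j)=\omega(1+t,\,|N|).$$
Hence only the terms $\pm[w_S=T]$ contribute to $\mathrm{ch}(M')$.

Let $\tau\in\{0,1\}$. For each edge, create $2k$ positive probes of type $0$ whose target is the weight of its two endpoints. For each vertex, create $k(k-1)-\tau$ negative probes of type $1$ whose target is its weight. If $M'$ spans $e$ edges, then
$$\mathrm{ch}(M')=\omega(3,|N|+j)\cdot\bigl(k(2e-(k-1)j)+\tau j\bigr).$$
The second factor equals $\tau k$ if $M'$ is a $k$-clique. For any other admissible $M'$, it is at most $-k+j\le-1$ if $j<k$, and at most $-k$ if $j=k$. The first factor is at least $(|N|+\nu)^{-4}$.

Take $\tau=0$ for maintaining and $\tau=1$ for increasing and nondecreasing. For the other two goals, take $\tau=1$ and reverse all signs. Adding polynomially many players of weight zero gives the stated bounds. $\square$

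## 5 Subexponential Algorithms for Control by Adding Players with a Margin

We now show that a short list of subsets of $M$ represents all subsets, whichever game they are added to.

**Lemma 5.** *Let $L\ge13$ be an integer and $\varepsilon=2^{-L}$. Let $y_0\in[\varepsilon,1/2]$ and $K\in[2,1/\varepsilon]$ be powers of two. Let $M$ have at most $n$ players and total weight at most $W$, where $n\ge2$ and $W\ge1$. Put*
$$r_0=\left\lceil\frac{\min\{13L,\log(2KW)\}}{\log K}\right\rceil,\qquad d=1+\left\lceil\frac{14L}{\log K}\right\rceil.$$
*In deterministic time*
$$n^{O\left(K^2L^5/y_0^3+L\binom{r_0+d}d\right)}\cdot(\log2W)^{O(1)},$$
*we can list subsets of $M$ such that every $A\subseteq M$ has a listed set $A'$ with $|A'|=|A|$ and*
$$\bigl|\Pr[X_A^y\le\theta]-\Pr[X_{A'}^y\le\theta]\bigr|=O(\varepsilon)\quad\text{for all }\theta\in\mathbb R,\ y\in[y_0,1-y_0].$$
*All hidden constants are absolute.*

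The proof is in the technical appendix.

**Theorem 6.** *Up to a polynomial factor in the input length, all five control problems with margin $\varepsilon=2^{-L}$ can be solved deterministically*

**(a)** *for $\beta$ and arbitrary weights, in time $n^{2^{O(\sqrt L)}}$;*

**(b)** *for $\beta$ and $b$-bit weights, in time $2^{2^{O(\sqrt\Lambda)}}$, provided that $b\ge\log n$ and $\log n\le L\le n$;*

**(c)** *for $\varphi$ and arbitrary weights, in time $n^{O(1/\varepsilon^4)}$.*

*Without a promised margin, the same times suffice to approximate $\max\mathrm{ch}$, $\min\mathrm{ch}$, and $\min|\mathrm{ch}|$ over the admissible sets within $\varepsilon/3$.*

*Proof.* The last statement implies the others. It suffices to achieve error $O(\varepsilon)$ for $L\ge13$, since we can increase $L$ by a constant.

We first estimate an index in a single game by rounding distribution functions, as in approximate counting for knapsack [10]. Add the players one at a time, and after each step round the distribution function down to multiples of $\varepsilon/n$. At most $n/\varepsilon$ atoms remain. Convolution does not increase the uniform distance between distribution functions, so we obtain $\mathrm{piv}(y)$ within $2\varepsilon$. As $|\mathrm{piv}'(y)|\le n$, a Riemann sum with $n/\varepsilon$ points gives $\varphi$ within $3\varepsilon$. This takes time polynomial in the input length and $1/\varepsilon$.

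Now apply Lemma 5, with $y_0=1/2$ for $\beta$ and $y_0=\varepsilon$ for $\varphi$. Conditioning on the players in $N\setminus\{p\}$ shows that replacing $A$ by $A'$ changes $\mathrm{piv}(y)$ by $O(\varepsilon)$ for $y\in[y_0,1-y_0]$. Hence $|\mathrm{ch}(A)-\mathrm{ch}(A')|=O(\varepsilon)$. It is therefore enough to estimate $\mathrm{ch}$ on the admissible listed sets.

For (a) and (c), take $K=2^{\lceil\sqrt L\rceil}$. Then $r_0,d=O(\sqrt L)$, so $\binom{r_0+d}d=2^{O(\sqrt L)}$, and both bounds follow.

For (b), let $x=\log(2L/b')$. Since $1\le x\le2b'$, we have
$$\max\{b',x^2/2\}\le\Lambda\le\min\{2b'^2,2L\}.$$
In particular, $\log L\le x+\log b'=O(\sqrt\Lambda)$. Take $K=2^{\lceil\sqrt\Lambda\rceil}$. As $W\le n2^b\le2^{2b}$, we get $r_0=O(b'/\sqrt\Lambda)$ and $d=O(L/\sqrt\Lambda)$. Consequently,
$$\binom{r_0+d}d\le\bigl(O(L/b')\bigr)^{O(b'/\sqrt\Lambda)}=2^{O(\sqrt\Lambda)}.$$
The quantities $K$, $L$, and $\log n$ are $2^{O(\sqrt\Lambda)}$ as well, which proves (b). $\square$

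**Corollary 7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. For each of the five goals, the following holds.*

**(a)** *If $b\ge\log n$, $\log n\le L\le n$, and $\Lambda=o(\log^2n)$, then control for $\beta$ with $b$-bit weights and margin $2^{-L}$ is not NP-hard.*

**(b)** *Control for $\varphi$ with margin $n^{-o(1)}$ is not NP-hard.*

**(c)** *With $\varepsilon$ as part of the input, the exponent of $n$ cannot be lowered to $2^{o(\sqrt{\log(1/\varepsilon)})}$ in Theorem 6(a), nor to $(1/\varepsilon)^{o(1)}$ in Theorem 6(c).*

*Proof.* In (a) and (b), Theorem 6 gives time $2^{n^{o(1)}}$ times a polynomial. An improvement as in (c) would give the same time for an NP-hard problem, by Theorem 3 with $b=L=\lceil\log^2n\rceil$ or by Theorem 4. $\square$

Guessing $M'$ and estimating $\mathrm{ch}(M')$ takes nondeterministic time polynomial in the input length and $1/\varepsilon$. So, for margins $2^{-\log^{O(1)}n}$, our NP-hardness results cannot be raised to $\mathrm{NP}^{\mathrm{PP}}$-hardness unless that class lies in nondeterministic quasipolynomial time.

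## 6 Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we have located the weights and margins at which control by adding players becomes NP-hard. The two indices have the same exact complexity, but they differ here. For the Shapley–Shubik index, polynomial weights and an inverse polynomial margin suffice. For the Penrose–Banzhaf index, shorter weights must be paid for by a smaller margin, at the rate given by (1).

For future work, we suggest finding the margins at which $\mathrm{NP}^{\mathrm{PP}}$-hardness begins and the best exponent in Theorem 6(c). It would also be interesting to know whether the trade-off persists when the quota is a fixed fraction of the total weight.

## Technical Appendix

### Proof of Lemma 2

Let $\kappa_j$ be the $j$th cumulant of a fair bit. Its cumulant generating function is $x/2+\ln\cosh(x/2)$. The odd-order derivatives of $\tanh$ at zero are nonzero integers, namely the tangent numbers up to sign. Hence
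$$\kappa_1=\tfrac12,\qquad\kappa_j=0\text{ for odd }j\ge3,\qquad2^j\kappa_j\in\mathbb Z\setminus\{0\}\text{ for even }j\ge2. \tag{3}$$
A star marks quantities that belong to an enumeration of $\Omega$. We use different networks for small and for large $Q$.

**Case 1: $Q\lambda\le\rho$.** Let $r=Q\lceil2\rho/(Q\lambda)\rceil\le3\rho/\lambda$. Let $\Omega$ consist of all concatenations of $r/Q$ permutations of $(0,\dots,Q-1)$. Since $Q^{Q/2}\le Q!\le Q^Q$, we have $2^\rho\le m\le2^{3\rho}$.

All points have the same squared norm $\Theta$, and all squared distances are at most $\ell=rQ^2\le3\rho^3$. For large $\rho$, we thus have $256\ell^2\le m\le P^{1/4}$. Permuting coordinates within blocks acts transitively on $\Omega$. So the number $n_l$ of points at squared distance $l$ from $t\in\Omega$ does not depend on $t$.

*The network.* Draw $t\in\Omega$ uniformly. Shuffling one block by conditional swaps takes $O(Q^2)$ nodes, so $O(rQ)=O(r^2)$ nodes suffice. Compute
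$$u=2\Theta J-2\,t\cdot Y=\sum_i\xi_i\|t-a_i\|^2\le m\ell\le\sqrt P.$$
(On inputs not covered by the lemma, reduce $u$ modulo $P$.)

Let $\bar r$ be the least power of two with $\bar r\ge r$, and let $D=32Q^2\bar r\ge32\ell$. Draw $h$ uniformly from $\{0,\dots,D-1\}$. With $O(r\log r)$ nodes, divide $h$ tokens into $\bar r$ batches of at most $32Q^2$ tokens. Thin every batch by $x=u/P$. Output $(-1)^h$ if all tokens survive, and $0$ otherwise. The network has $O(\rho^2/\lambda^2)$ nodes, and
$$D\,v(\mathbf a)=\mathbb E\sum_{h<D}(-x)^h=\mathbb E\,\frac{1-x^D}{1+x}. \tag{4}$$

Put $\delta=1/(D(2P)^D)$. Clearly, $v_0=1/D$. For an enumeration of $\Omega$, the distribution of $u$ does not depend on $t$, and it can be computed by dynamic programming. Its $h$th moment is a multiple of $2^{-h}$. Thus $v^*$ is a multiple of $\delta$ and is computable in time $2^{O(\rho)}$.

*Convexity.* Let $\mathbf a$ have length $m$. Let $n_l+c_l(t)$ be the number of its entries at squared distance $l$ from $t$. Then
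$$\mathbb E_t\,c_l(t)=0,\qquad\sum_{l=0}^\ell c_l(t)=0,\qquad\sum_{l=0}^\ell|c_l(t)|\le2m.$$
Define
$$f(z)=\ln\frac{1+e^{-z}}2,\qquad F(z)=\exp\sum_{l=1}^\ell n_lf(lz),\qquad g_t(z)=\sum_{l=1}^\ell c_l(t)f(lz).$$
For fixed $t$, we have $\mathbb E\,e^{-zu}=F(z)e^{g_t(z)}$. Moreover, $\mathbb E_t\,g_t(z)=0$ and $1/(1+x)=\int_0^\infty Pe^{-Pz}e^{-zu}dz$. Therefore,
$$\mathbb E\frac1{1+x}-\mathbb E^*\frac1{1+x}=\int_0^\infty Pe^{-Pz}F(z)\;\mathbb E_t\bigl[e^{g_t(z)}-1-g_t(z)\bigr]\,dz. \tag{5}$$
The expression in brackets is always nonnegative.

*The gap.* Suppose $\mathbf a$ does not enumerate $\Omega$. Fix $t$ with $c_0(t)\ne0$, and write $g=g_t$. Some $c_l(t)$ with $l\ge1$ is nonzero. By Vandermonde's determinant, the integer $\sum_lc_l(t)l^{2i}$ is nonzero for some $1\le i\le\ell$. By (3), the Taylor coefficient of $g$ of degree $2i$ has absolute value at least $2^{-2i}/(2i)!\ge(4\ell)^{-2\ell}$.

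Let $G(s)$ be the Taylor polynomial of $g$ of degree $4\ell$, evaluated at $s/(4\ell P)$. It has a coefficient of absolute value at least $(16\ell^2P)^{-2\ell}$. By Lagrange interpolation at $0,\dots,4\ell$, every coefficient of $G$ has absolute value at most
$$\sum_{s=0}^{4\ell}\frac{(4\ell+1)!}{s!\,(4\ell-s)!}\,|G(s)|\le4^{4\ell}\max_{s\in\{0,\dots,4\ell\}}|G(s)|.$$
So this maximum is at least $(256\ell^2P)^{-2\ell}\ge P^{-5\ell/2}$.

On the complex disc $|z|\le1/(2\ell)$, the function $g$ is analytic and $|g|\le2m$. By Cauchy's estimate, the Taylor remainder on $[0,1/P]$ is at most $4m(2\ell/P)^{4\ell+1}\le P^{-3\ell}$. Hence $|g(z_0)|\ge\mu:=P^{-3\ell}$ for some $z_0\in[0,1/P]$.

On $[0,1/P]$, we have $|g'|\le m\ell$, $|g|\le1$, and $F\ge1/2$. Since $g(0)=0$, this interval contains $[z_0-\mu/(2m\ell),z_0]$, on which $|g|\ge\mu/2$. Using $e^g-1-g\ge g^2/3$ for $|g|\le1$, we see that (5) is at least
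$$\frac P{2e}\cdot\frac1m\cdot\frac{\mu^2}{12}\cdot\frac\mu{2m\ell}\ge P^{-9\ell}.$$
As $0\le x^D\le P^{-16\ell}$, equation (4) gives $v(\mathbf a)-v^*\ge P^{-10\ell}/D\ge\delta$.

**Case 2: $Q\lambda>\rho$.** Now $\rho\le Q^2$ is small. Let $r=\lceil\rho/\lambda\rceil+5\le Q^3$. As in Behrend's construction [3], at least $Q^r/(rQ^2)\ge2^\rho$ points of $\{0,\dots,Q-1\}^r$ have the same squared norm $\Theta\le rQ^2$. Let $\Omega$ consist of $m=2^\rho$ of them. Put $D=2\Theta$, and define
$$T_d=\|Y\|^{2d}-(2\,Y\cdot Y')^d\qquad(1\le d\le D).$$

*The first differing cumulant.* Let $\mathbf a$ be a list of length $m$ that does not enumerate $\Omega$. Define the tensors $A_j=\sum_ia_i^{\otimes j}$. The $j$th cumulant tensor of $Y$ is $\kappa_jA_j$.

For $t\in\Omega$, the even polynomial $a\mapsto\prod_{c=0}^{\Theta-1}((a\cdot t)^2-c^2)$ has degree $D$. It vanishes on $\Omega\setminus\{t\}$ but not at $t$. So the $A_j$ with even $j\le D$ determine how often each point occurs. As $A_0=A_0^*=m$, (3) shows that there is a least $d_0\in\{1,\dots,D\}$ with $\kappa_{d_0}A_{d_0}\ne\kappa_{d_0}A_{d_0}^*$. We claim that
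$$\mathbb E\,T_d-\mathbb E^*T_d=2^{d-1}\kappa_d^2\,\|A_d-A_d^*\|^2\qquad\text{for all }d\le d_0. \tag{6}$$

Write $\|Y\|^{2d}=\sum_{c_1,\dots,c_d}Y_{c_1}Y_{c_1}\cdots Y_{c_d}Y_{c_d}$, so that the $2d$ factors form $d$ pairs. The moment–cumulant formula expresses $\mathbb E\|Y\|^{2d}$ as a sum over the partitions of these $2d$ positions, in which a block $B$ contributes an entry of $\kappa_{|B|}A_{|B|}$. If $B$ contains both members of a pair, summing over their common index turns $A_{|B|}$ into $\Theta A_{|B|-2}$. Thus $B$ depends on $\mathbf a$ only through $A_{e(B)}$, where $e(B)\le d$ is the number of pairs that $B$ splits.

If $\kappa_{|B|}\ne0$, then $e(B)$ is even or equal to $1$. If in addition $e(B)<d$, then $A_{e(B)}=A^*_{e(B)}$ by (3) and the choice of $d_0$. So only partitions having a block with $e(B)=d$ can distinguish $\mathbf a$ from an enumeration. Such a block contains exactly one member of each pair, and there are $2^d$ such blocks.

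Write $\mathbb E\,Y^{\otimes d}=\kappa_dA_d+U$. The tensor $U$ involves only cumulants of order less than $d$, so $U=U^*$. Partitions with exactly one such block contribute $2^d\langle\kappa_dA_d,U\rangle$ in total. Those with two contribute $2^{d-1}\|\kappa_dA_d\|^2$. On the other hand, by independence,
$$\mathbb E\,(2\,Y\cdot Y')^d=2^d\langle\kappa_dA_d+U,\ \kappa_dA_d^*+U\rangle.$$
Up to terms that agree for $\mathbf a$ and an enumeration, $\mathbb E\,T_d$ therefore equals $2^{d-1}\kappa_d^2(\|A_d\|^2-2\langle A_d,A_d^*\rangle)$. This proves (6).

The right-hand side of (6) is zero for $d<d_0$. For $d=d_0$, it is at least $2^{-D-1}$, by (3) and because the tensors are integral. Also, $|T_d|\le H:=(2m^2\Theta)^D$ for all $d\le D$. With $\Gamma=2^{D+4}H$, the polynomial $T=\sum_{d=1}^D\Gamma^{D-d}T_d$ satisfies
$$\mathbb E\,T-\mathbb E^*T\ge\Gamma^{D-d_0}\bigl(2^{-D-1}-4H/\Gamma\bigr)\ge2^{-D-2}. \tag{7}$$

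*The network.* Note that $D$ is small. Assign $D$ tokens independently and uniformly to the $r$ coordinates, using a chain of $r$ nodes that record only counts. Thin the tokens of coordinate $c$ by $Y_c/P$ and then by $Y'_c/P$. Given $Y$ and $Y'$, the total number $Z$ of survivors is binomial with parameters $D$ and $Y\cdot Y'/(rP^2)$. Hence
$$(rP^2)^d\binom Zd\Big/\binom Dd$$
has conditional expectation $(Y\cdot Y')^d$. A second copy, with $Y$ in place of $Y'$, does the same for $\|Y\|^{2d}$. This takes $O(r\rho/\lambda)$ nodes.

So $T$ is the conditional expectation of a function of two small counts. The values of this function have denominator $D!$ and absolute value at most $2^E$, for a small integer $E=O(D^2\rho)$. Let the last node output $\pm1$ with expectation $2^{-E}$ times this value. Then $v(\mathbf a)=2^{-E}\,\mathbb E\,T$ and $v_0=0$.

Put $\delta=2^{-E-2D-2}$. The required gap follows from (7). Since $T$ is an integer polynomial of degree at most $2D$ in fair bits, $v^*$ is a multiple of $\delta$. Finally, $v^*$ is determined by the mixed moments of $Y'$ of degree at most $2D$. There are $\binom{2D+r}r=Q^{O(r)}=2^{O(\rho)}$ of them, and we compute them by adding one point of $\Omega$ at a time. $\square$

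### Proof of Lemma 5

Let $\langle x\rangle\in(-1/2,1/2]$ be the residue of $x$ modulo $1$. Put
$$\alpha=\varepsilon^4,\quad\eta=\varepsilon^{11},\quad\gamma=\frac1{500KL}\ge\varepsilon^2,\quad h=\frac{4L}{y_0},\quad E=\frac{11L}{y_0},\quad T=\frac{hE}{\gamma^2}.$$
Note that $r_0\le13L$. Throughout, $y\in[y_0,1-y_0]$. For $B\subseteq M$, let $\chi_B(t)=\mathbb E\exp(2\pi\mathrm it X_B^y)$. The identity $|1-y+ye^{2\pi\mathrm ix}|^2=1-4y(1-y)\sin^2(\pi x)$ implies
$$|\chi_B(t)|\le\exp\Bigl(-y_0\sum_{i\in B}\langle w_it\rangle^2\Bigr). \tag{8}$$

**Step 1: The list.** A *frame* consists of

- a power of two $\Delta\in[\alpha,2W]$,
- disjoint, possibly empty sets $B_1,\dots,B_T\subseteq M$ of size at most $h$, with union $H$, and
- players $g_1,\dots,g_r\in M\setminus H$, with $r<r_0$, each satisfying condition (C1) below.

A player $i\in M\setminus H$ is *compatible* with the frame if it satisfies both of the following conditions.

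**(C1)** For every $s\le T$, the weight $w_i$ is within $\Delta$ of a linear combination of the weights in $B_s$ with coefficients in $\{-1,0,1\}$.

**(C2)** We have $cw_i=\sum_{j=1}^ra_jw_{g_j}+e$ for some integers $1\le c<K$, $|a_j|<K$, and $|e|\le\Delta$.

For each compatible player, fix such a representation and put $v_i=(a_1,\dots,a_r,e/\Delta)/c$. The *signature* of a set $R$ of compatible players has the entries
$$\sum_{i\in R}\bigl\lfloor(n/\eta)\,v_i^\nu\bigr\rfloor,$$
one for each monomial $v^\nu$ of degree at most $d$ in $r+1$ variables. The constant monomial records $|R|$. For every frame and every attainable signature, we list $H\cup R'$ for one set $R'$ with that signature.

There are $O(L+\log W)(n+1)^{hT+r_0}$ frames, and $hT=O(K^2L^5/y_0^3)$. Compatibility is tested by trying $T3^h+2^{O(L)}$ combinations. A signature has at most $\binom{r_0+d}d$ entries, each of absolute value $n^{O(L)}$ because $K^d\le2^{16L}$. Signatures are additive, so dynamic programming finds the sets $R'$ within the stated time.

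**Step 2: Equal signatures give close characteristic functions.** Fix a frame. Call $t\in\mathbb R$ *relevant* if $|t|\le\gamma/\Delta$ and $\sum_{i\in H}\langle w_it\rangle^2\le E$. For the other $t$ with $|t|\le\gamma/\Delta$, (8) gives $|\chi_H(t)|\le\eta$.

Let $t$ be relevant. Some $B_s$ has $\sum_{i\in B_s}\langle w_it\rangle^2\le E/T$, and then $\sum_{i\in B_s}|\langle w_it\rangle|\le\sqrt{hE/T}=\gamma$. Consequently,
$$|\langle w_it\rangle|\le2\gamma\qquad\text{for every player }i\text{ satisfying (C1)}. \tag{9}$$
For a compatible player $i$, the number $c\langle w_it\rangle-\sum_ja_j\langle w_{g_j}t\rangle-et$ is an integer. Its absolute value is at most $2\gamma Kr_0+\gamma<1$, so it is zero. Thus
$$\langle w_it\rangle=v_i\cdot\vartheta,\qquad\text{where }\vartheta=(\langle w_{g_1}t\rangle,\dots,\langle w_{g_r}t\rangle,\Delta t)\text{ and }\|\vartheta\|_1\le2\gamma r_0\le\tfrac1{32}.$$

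Let $R$ and $R'$ have the same signature. Put $p_j=\sum_{i\in R}\langle w_it\rangle^j$, and define $p'_j$ likewise for $R'$. The sums of any monomial of degree at most $d$ over $R$ and over $R'$ differ by at most $\eta$. Hence $|p_j-p'_j|\le32^{-j}\eta$ for $j\le d$.

If $p_2>E+1$, then $|\chi_R(t)|$ and $|\chi_{R'}(t)|$ are at most $\eta$, by (8). Otherwise, $p_2+p_2'\le2E+4$. The function $\psi(x)=\ln(1-y+ye^{2\pi\mathrm ix})$ vanishes at zero, and it is analytic and bounded by $1$ for complex $|x|\le1/16$. Its $j$th Taylor coefficient is therefore at most $16^j$ in absolute value. By (9),
$$\begin{aligned}\Bigl|\sum_{i\in R}\psi(\langle w_it\rangle)-\sum_{i\in R'}\psi(\langle w_it\rangle)\Bigr|&\le\eta+(2E+4)\sum_{j>d}16^j(2\gamma)^{j-2}\\&\le\eta+512(2E+4)K^{1-d}\le2\eta.\end{aligned}$$
The last step uses $K^{1-d}\le\varepsilon^{14}$ and $512(2E+4)\le\varepsilon^{-3}$. Both sums have nonpositive real part, so their exponentials $\chi_R(t)$ and $\chi_{R'}(t)$ also differ by at most $2\eta$. Altogether,
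$$|\chi_{H\cup R}(t)-\chi_{H\cup R'}(t)|\le2\eta\qquad\text{whenever }|t|\le\gamma/\Delta. \tag{10}$$

**Step 3: Every set fits a frame.** Fix $A\subseteq M$, and write $\mathrm{conc}(X,\Delta)=\sup_x\Pr[x\le X\le x+\Delta]$. Let $\Delta\ge\alpha$ be the least power of two such that $\mathrm{conc}(X_A^{y^*},\Delta)>\alpha$ for some $y^*\in[y_0,1-y_0]$. Then $\Delta\le2W$. Adding an independent variable cannot increase concentration, so
$$\mathrm{conc}(X_B^{y^*},\Delta)>\alpha\qquad\text{for all }B\subseteq A. \tag{11}$$

Call $B$ *$K$-dissociated* if the $K^{|B|}$ linear combinations of its weights with coefficients in $\{0,\dots,K-1\}$ differ pairwise by more than $\Delta$. For $s=1,\dots,T$, let $B_s$ be a maximal $2$-dissociated subset of $A\setminus(B_1\cup\dots\cup B_{s-1})$. By (11), $(1-y_0)^{|B_s|}>\alpha$, so $|B_s|\le h$.

Let $R=A\setminus H$, and let $\{g_1,\dots,g_r\}$ be a maximal $K$-dissociated subset of $R$. Adding a player to a maximal dissociated set creates two combinations within distance $\Delta$, and they must differ in that player's coefficient. Subtracting them shows that every player in $R$ satisfies (C1) and (C2). For the $g_j$ themselves, (C2) is trivial.

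It remains to show that $r<r_0$. Otherwise, $g_1,\dots,g_{r_0}$ generate a set $\mathcal S$ of $K^{r_0}$ integers in $[0,(K-1)W]$ at pairwise distances exceeding $\Delta$. By (9), $|\langle xt\rangle|\le2\gamma Kr_0<1/6$ for all $x\in\mathcal S$ and all relevant $t$. With $\sigma=\Delta/\gamma$, consider the Fejér kernel
$$f(x)=\Bigl(\frac{\sin(\pi x/\sigma)}{\pi x/\sigma}\Bigr)^2=\int\omega(t)e^{2\pi\mathrm ixt}dt,\qquad\omega(t)=\sigma\max\{0,1-\sigma|t|\}.$$
Here $\omega$ is a probability density. Let $X_1,X_2$ be independent copies of $X_H^{y^*}$. Taking $y=y^*$, put
$$\Psi(x)=\mathbb E\,f(X_1-X_2-x)=\int\omega(t)\,|\chi_H(t)|^2\cos(2\pi xt)\,dt.$$

Since $f\ge1/2$ on $[-\Delta,\Delta]$, (11) gives $\Psi(0)\ge\alpha^2/2$. For $x\in\mathcal S$, the cosine is at least $1/2$ at relevant $t$, and $|\chi_H|\le\eta$ on the rest of the support of $\omega$. Hence
$$\Psi(x)\ge\tfrac12\Psi(0)-\tfrac32\eta^2\ge\alpha^2/8.$$
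On the other hand, the spacing of $\mathcal S$ gives, for every real $z$,
$$\sum_{x\in\mathcal S}f(z-x)\le2+2\sum_{j\ge1}(\pi\gamma j)^{-2}\le\gamma^{-2}.$$
Therefore $K^{r_0}\le8/(\alpha\gamma)^2<2^{13L}$. Also, $K^{r_0}=|\mathcal S|<2KW$. Together, these contradict the definition of $r_0$.

We have thus found a frame in which $A=H\cup R$ and all players of $R$ are compatible. The list contains a set $A'=H\cup R'$ with $|A'|=|A|$ that satisfies (10) for all $y\in[y_0,1-y_0]$.

**Step 4: From characteristic functions to distribution functions.** Fix $y$ and $\theta\in\mathbb Z+\frac12$. Put $X=X_A^y-\theta$, $X'=X_{A'}^y-\theta$, and $u=\Delta/\varepsilon^3$. First,
$$\Pr[|X|\le3u]\le12\varepsilon. \tag{12}$$
Indeed, if $\Delta=\alpha$, then $3u<1/2$ and the probability is zero. Otherwise, $\mathrm{conc}(X,\Delta/2)\le\alpha$ by the choice of $\Delta$, and $12/\varepsilon^3$ intervals of length $\Delta/2$ cover $[-3u,3u]$.

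Let $Z$ be an independent variable with density $f/\sigma$. Then $\Pr[|Z|>u]\le\sigma/u\le\varepsilon$. Its characteristic function vanishes for $|t|>\gamma/\Delta$. By (10), the characteristic functions of $X+Z$ and $X'+Z$ differ by at most $2\eta$ everywhere.

Next, we show that $X+Z$ mostly lies in a few dyadic intervals $[2^j,2^{j+1})$. Esseen's form of the Kolmogorov–Rogozin inequality [9] states that independent real random variables $V_i$ with independent copies $V_i'$ satisfy
$$\mathrm{conc}\Bigl(\sum_iV_i,\Delta\Bigr)\le C\Bigl(\sum_i\mathbb E\min\{(V_i-V_i')^2/\Delta^2,1\}\Bigr)^{-1/2}$$
for an absolute constant $C$. Together with (11), it gives
$$\Xi:=\sum_{i\in A}\min\{w_i^2/\Delta^2,1\}\le\frac{C^2}{y_0\alpha^2}=O(\varepsilon^{-9}).$$
So the set $A_1$ of players in $A$ with $w_i>\Delta$ has at most $\Xi$ members. The contribution of the other players has some mean $\mu$ and variance at most $\Xi\Delta^2$. By Chebyshev's inequality, with probability $1-O(\varepsilon)$ the variable $X+Z$ is within $U=2\Delta\varepsilon^{-5}$ of the set
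$$\mathcal P=\{w_S+\mu-\theta:S\subseteq A_1\}.$$

The set $\mathcal P$ meets only $O(\varepsilon^{-10})$ dyadic intervals. To see this, take one of its points from each such interval whose index $j$ has the more frequent parity. Each of these $s$ points is more than twice the preceding one, so their $2^s$ subset sums are distinct. Every such sum is a combination of at most $\Xi+1$ fixed numbers with coefficients in $\{0,\dots,s\}$. Hence $2^s\le(s+1)^{\Xi+1}$, which gives $s=O(\varepsilon^{-10})$.

A number above $2U$ that is within $U$ of $\mathcal P$ lies in one of these intervals or in a neighboring one. The range $[2u,2U]$ meets $O(L)$ dyadic intervals. So there is a set $\mathcal J$ of $O(\varepsilon^{-10})$ integers $j$, all with $2^j\ge2u$, such that
$$\Pr\Bigl[X+Z\ge2u\ \text{ and }\ X+Z\notin\bigcup_{j\in\mathcal J}[2^j,2^{j+1})\Bigr]=O(\varepsilon).$$

Let $\tau$ be the piecewise linear function that equals $1$ at $1$, vanishes outside $(1/2,2)$, and has no other breakpoints. Its Fourier transform is integrable, and $\sum_{j\in\mathbb Z}\tau(x/2^j)=1$ for $x>0$. Define
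$$G(x)=\sum_{j\in\mathcal J\cup(\mathcal J+1)}\tau(x/2^j).$$
Then $0\le G\le1$, $G$ vanishes for $x\le u$, and $G=1$ on the intervals indexed by $\mathcal J$. Dilation preserves the $L^1$ norm of a Fourier transform, so $\|\widehat G\|_1=O(\varepsilon^{-10})$. Fourier inversion and (12) now give
$$\begin{aligned}\Pr[X'>0]&\ge\mathbb E\,G(X'+Z)-\varepsilon\\&\ge\mathbb E\,G(X+Z)-2\eta\|\widehat G\|_1-\varepsilon\\&\ge\Pr[X+Z\ge2u]-O(\varepsilon)\\&\ge\Pr[X>0]-O(\varepsilon).\end{aligned}$$
The same argument applies to $-X$ and $-X'$. Neither $X$ nor $X'$ can be zero, so $|\Pr[X<0]-\Pr[X'<0]|=O(\varepsilon)$. Since all weights are integers, half-integer thresholds $\theta$ cover all cases. $\square$
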